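# Approximate Uniformity with Many Real Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to uniform a law on $\{0,\dots,n\}$ can be if its generating polynomial has $k$ real zeros. We prove that its entropy $H$ satisfies $k^2+e^{2H}\le n^2+O(n^{4/3})$, and that the exponent $4/3$ is optimal. We find the least Euclidean distance from the uniform law exactly. When $k/n$ has a limit in $(0,1)$, we find the asymptotics of the least Kullback–Leibler divergence, $\ell_1$ distance and Wasserstein-one distance. We also extend Hoeffding's inequality for Bernoulli sums to laws with only some real zeros: they have sub-Gaussian tails outside a window of length $\sqrt{n^2-k^2}$.

## 1. Introduction

Kelly's problem on loaded dice [Kel50] can be solved by counting real zeros. Let $\Delta_n$ be the set of laws $r=(r_0,\dots,r_n)$, and write $G_r(x)=\sum_i r_ix^i$ and $H(r)=-\sum_i r_i\log r_i$. For the uniform law $u$, the polynomial $G_u$ has at most one real zero. Two six-sided dice would supply two.

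Metya and Mukherjee made this obstruction quantitative. For even $n$, they proved that one negative zero forces $e^{H(r)}\le\sqrt{n(n+2)}$ [MM26, Lemma 3.2]. At the other extreme, if all zeros are real, then $r$ is the law of a Bernoulli sum, and the largest value of $e^{H(r)}$ has order $\sqrt n$ [SO81, Mat78]. We ask what happens in between: *how much uniformity does each further real zero cost?*

Our model is the compact set
$$\mathcal R_{n,k}=\{r\in\Delta_n : G_r\text{ has at most }n-k\text{ non-real zeros}\}.$$
Its members have at least $k$ real zeros, counted with multiplicity, where a drop in degree counts as zeros at infinity. Non-real zeros come in pairs, so nothing is lost by taking $n-k$ even. In that case $u\notin\mathcal R_{n,k}$ exactly when $k\ge2$. Put
$$N=n+1,\qquad L=\sqrt{N^2-k^2},\qquad \sigma=\Big(\frac{k^2}{L}\Big)^{1/3},\qquad A=\frac{(n-k+1)!!\,(n+k)!!}{(n-k)!!\,(n+k-1)!!}.$$
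The letters $c,C$ denote positive absolute constants.

**Theorem 1.1.** *Let $2\le k\le n$ with $n-k$ even.*

1. *We have $\min_{r\in\mathcal R_{n,k}}\|r-u\|_2^2=1/A-1/N$, and the minimizer is unique.*
2. *We have*
$$L\le\max_{r\in\mathcal R_{n,k}}e^{H(r)}\le L+C\sigma .$$
*If $k\ge C\sqrt n$, the maximum is at least $L+c\sigma$.*
3. *Suppose $n\to\infty$ and $k/n\to\kappa\in(0,1)$, and let $\lambda=\sqrt{1-\kappa^2}$. Then, with minima over $\mathcal R_{n,k}$,*
$$\min D_{\rm KL}(r\|u)\to\log\frac1\lambda,\qquad \min\|r-u\|_1\to2(1-\lambda),\qquad \frac1n\min W_1^{\rm line}(r,u)\to\frac{(1-\lambda)^2}4 .$$

Since $\sigma\le L$ and $\sigma L=(kL)^{2/3}$, part 2 shows that every law in $\Delta_n$ with $k$ real zeros satisfies
$$k^2+e^{2H(r)}\le n^2+Cn^{4/3}.$$
Taking $k\approx n/2$ shows that the exponent cannot be lowered. There is also a transition at $k\asymp\sqrt n$. The least divergence is asymptotic to $k(k-1)/(4n^2)$ below this scale, and to twice that when $\sqrt n\ll k\ll n$ (Corollary 4.2).

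The optimizers have a rigid shape. For entropy, and for a wide class of convex objectives, all their real zeros coincide (Theorem 2.3). For the Euclidean problem the common zero is $-1$. For entropy we do not determine its location, nor the constant in front of $\sigma$.

### 1.1. An application to concentration

A law lies in $\mathcal R_{n,k}$ exactly when
$$G_r=PQ,\qquad P(x)=\prod_{j=1}^k(1-p_j+p_jx),\qquad p_j\in[0,1],\qquad \deg Q\le n-k. \tag{1}$$
If $Q$ had nonnegative coefficients, the law would be that of $k$ coins and one die, and would concentrate within $O(\sqrt k)$ of an interval of length $n-k$. In general the coefficients of $Q$ have both signs. Concentration still holds, in a longer window.

**Theorem 1.2.** *Let $1\le k\le n$, let $S\sim r$ with $G_r$ as in (1), and put $\mu=\sum_jp_j+(n-k)/2$. For all $t\ge0$,*
$$\mathbb P\Big[\,|S-\mu|\ge\tfrac12\sqrt{n^2-k^2}+t\,\Big]\le2e^{-2t^2/k}.$$
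*The window is asymptotically optimal whenever $n-k\to\infty$: there are then laws with all $p_j=1/2$ for which $(S-\mu)/\sqrt{n^2-k^2}\to1/2$ in probability.*

For $k=n$ this is Hoeffding's inequality for Bernoulli sums [Hoe63].

### 1.2. Related work

The closest results are the two endpoints above. For $k=2$, the exact Euclidean and entropy optima are those of [MM26]. For $k=n$, the entropy optimum is due to Shepp and Olkin [SO81] and Mateev [Mat78]. Later work treats concavity [HJ17, Wan26], ternary summands [Kov26] and negatively related indicators [Dal26]. We know of no earlier treatment of intermediate $k$.

Pitman [Pit97] surveys probabilistic bounds for real-rooted polynomials. Michelen and Sahasrabudhe [MS21] derive anti-concentration from zero-free regions. Bounds on the number of real zeros in the tradition of Schur, such as [BEK99], compare the extreme coefficients with the others. Ours depends only on the entropy of the coefficients.

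Several of our tools are borrowed. The comparison of a biased coin with a fair one is a Fourier form of [MM26, Lemma C.1]. Lemma 2.2 is the classical variation-diminishing property [Kar68]. Lemma 2.4 is a weighted Bernstein–Walsh estimate, of the kind used for incomplete polynomials [ST97]. Densities that are squares of low-degree polynomials on the cube go back to [MRRW77]; see also [KS19, Wei26]. Without the constraint $r\ge0$, the Euclidean problem reduces to a classical Christoffel function, and what we add there is that its solution is a probability law.

## 2. Membership and roots in $\mathcal R_{n,k}$

### 2.1. Membership

The description (1) holds because $G_r$ has no positive zero. A zero $-\rho$ corresponds to $p=1/(1+\rho)$, and a zero at infinity to $p=0$. We will use the identity
$$|1-p+pe^{\mathrm i\omega}|^2=\cos^2\tfrac\omega2+(1-2p)^2\sin^2\tfrac\omega2. \tag{2}$$

To construct members, let $\varepsilon$ be uniform on $\{\pm1\}^n$. The polynomials
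$$K_j(\varepsilon)=\binom nj^{-1/2}\sum_{|T|=j}\prod_{i\in T}\varepsilon_i$$
are orthonormal. If $B$ is a real polynomial with $\mathbb EB^2=1$, let $r^B$ be the law of the number of coordinates equal to $+1$ under the density $B^2$.

**Lemma 2.1.** *If $2\deg B\le n-k$, then $(1+x)^k$ divides $G_{r^B}$. Moreover, for $S\sim r^{K_j}$,*
$$\mathbb Ee^{s(S-n/2)}=\cosh^n\tfrac s2\,\sum_l\binom jl\binom{n-j}l\tanh^{2l}\tfrac s2 . \tag{3}$$

*Proof.* For $S\sim r^B$, the left side of (3) equals $\cosh^n\frac s2\cdot\mathbb E\big[B^2\prod_i(1+\varepsilon_i\tanh\frac s2)\big]$. The last expectation is a polynomial of degree at most $2\deg B$ in $\tanh\frac s2=\frac{x-1}{x+1}$, where $x=e^s$. This gives the divisibility. For $B=K_j$ the expectation is $\binom nj^{-1}\sum_{|T|=|T'|=j}(\tanh\frac s2)^{|T\triangle T'|}$, which gives (3). ∎

### 2.2. Coalescence of the roots

We identify polynomials with their coefficient vectors, and ignore zero entries when counting sign changes.

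**Lemma 2.2.** *Let $V$ be the space of multiples of $\prod_{l=1}^j(x+\rho_l)$ of degree at most $n$, where all $\rho_l>0$.*

1. *A nonzero $f\in V^\perp$ has at least $n-j+1$ sign changes.*
2. *If $g\in V$, then $(1-x)g$ has at most $n-j+1$ sign changes. Hence, for any real $a$, the vector $(g_i-a)_{i=0}^n$ has at most $n-j+2$.*

*Proof.* The map $D_\rho f=(f_{i+1}+\rho f_i)_i$ shortens a vector by one entry. It creates no sign changes, since inserting each new entry between its two parents creates none.

In part 1 we have $D_{\rho_1}\cdots D_{\rho_j}f=0$. Apply the maps one at a time. The last nonzero vector has at least $n-j+2$ entries. It is killed by some $D_\rho$, so it alternates strictly.

In part 2, the vector $(1-x)g$ arises from a vector with $n-j+2$ entries by padding with zeros and applying positive multiples of such maps. Each sign change of $(g_i-a)$ requires a difference $g_i-g_{i-1}$ of the corresponding sign, which gives the last claim. ∎

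**Theorem 2.3.** *Let $2\le k\le n$ with $n-k$ even. Let $\varphi$ be continuous and strictly convex on $[0,1]$ and differentiable on $(0,1)$. If $r$ minimizes $\sum_i\varphi(r_i)$ over $\mathcal R_{n,k}$, then $G_r=(x+\rho)^kQ$, where $\rho>0$ and $Q$ has degree $n-k$ and no real zero.*

*Proof.* If $r_0=0$ or $r_n=0$, average $r$ with its shift by one step. This adds no non-real zero and strictly lowers the objective. So $G_r$ has degree $n$, and its $k'\ge k$ real zeros are negative, with $k'-k$ even.

Suppose that $k'\ge k+2$, or that two real zeros differ. Let $P_0$ be the product of all but two of the real linear factors, omitting two distinct ones in the second case. Let $V$ be the space of multiples of $P_0$ of degree at most $n$. Every law in $V$ near $r$ belongs to $\mathcal R_{n,k}$. This is clear in the first case. In the second, it holds because the two simple real zeros of $G_r/P_0$ survive small real perturbations. By convexity, $r$ minimizes the objective on the polytope $V\cap\Delta_n$.

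This polytope contains a strictly positive law. So if $\varphi'(0+)=-\infty$, then $r$ is strictly positive. In every case, first-order optimality gives $b\in\mathbb R$ and $f\in V^\perp$ with
$$f_i=\varphi'(r_i)-b\quad(r_i>0),\qquad f_i\le\varphi'(0+)-b\quad(r_i=0).$$
From $\sum_i f_ir_i=0$ we get $b=\sum_i r_i\varphi'(r_i)=\varphi'(a)$ for some $a>0$. Thus $f_i$ has the sign of $r_i-a$, and $f\ne0$ because $r\ne u$. By Lemma 2.2, $f$ has at least $n-k'+3$ sign changes. The same lemma, applied with all $k'$ zeros, shows that $(r_i-a)$ has at most $n-k'+2$. This is a contradiction. ∎

The common zero need not be $-1$. For $n=k=2$, the binomial law with parameter $\frac12+\epsilon$ has $\sum_i r_i^4=2^{-8}(18-32\epsilon^2)+O(\epsilon^4)$.

### 2.3. Roots and exponential moments

Write $\hat r(\omega)=G_r(e^{\mathrm i\omega})$. The bound $|\hat r|\le1$ limits the growth of the signed factor $Q$. No parity assumption is needed here.

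**Lemma 2.4.** *Assume (1) with $1\le k<n$. Let $\theta>0$, $\zeta=\tanh\frac\theta2$ and $a=\sqrt{n^2-k^2}/k$. Then*
$$\log\big(e^{\mp(n-k)\theta/2}Q(e^{\pm\theta})\big)+k\log\cosh\tfrac\theta2\le\Psi(\theta)+\Xi(\theta),$$
*where*
$$\Psi(\theta)=\frac12\int_0^\theta\sqrt{n^2-k^2+k^2\tanh^2\tfrac t2}\;dt,\qquad \Xi(\theta)=\int_{-a}^a\frac{\zeta\log|\hat r(2\arctan y)|}{\pi(\zeta^2+y^2)}\,dy\le0 .$$

*Proof.* Let $\tilde Q(\xi)=\sum_jQ_j(1+\xi)^j(1-\xi)^{n-k-j}$, so that
$$e^{-(n-k)s/2}Q(e^s)=\cosh^{n-k}\tfrac s2\cdot\tilde Q(\tanh\tfrac s2).$$
Taking $s=2\mathrm i\arctan y$ and using (2) gives
$$|\tilde Q(\mathrm iy)|\le(1+y^2)^{n/2}\,|\hat r(2\arctan y)|\qquad(y\in\mathbb R). \tag{4}$$
Put $\beta=\frac{n-k}{n+k}$ and $\xi(w)=\frac a2(w^{-1}-w)$. Since $a^2=4\beta/(1-\beta)^2$,
$$1-\xi(w)^2=\frac{(1-\beta w^2)(1-\beta w^{-2})}{(1-\beta)^2}. \tag{5}$$
The function
$$F(w)=w^{n-k}\,\tilde Q(\pm\xi(w))\Big(\frac{1-\beta}{1-\beta w^2}\Big)^n$$
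is analytic on the closed unit disc. By (4) and (5), $|F(e^{\mathrm it})|\le|\hat r(2\arctan y)|$, where $y=a\sin t$.

Choose $v>0$ with $a\sinh v=\zeta$. Under $t\mapsto a\sin t$, the Poisson kernel at $e^{-v}$ becomes the density
$$\frac{\zeta}{\pi(\zeta^2+y^2)}\sqrt{\frac{a^2+\zeta^2}{a^2-y^2}}\qquad(|y|<a).$$
The square root exceeds $1$ and $\log|\hat r|\le0$. Subharmonicity therefore gives $\log|F(e^{-v})|\le\Xi(\theta)$.

By (5), the left side of the lemma equals
$$\log|F(e^{-v})|+(n-k)v+\frac n2\log\frac{1-\beta e^{-2v}}{1-\beta e^{2v}} .$$
The last two terms vanish at $v=0$. The derivative of their sum with respect to $v$ is
$$-k+\frac{n^2}{k(1-\zeta^2)}=\frac{n^2-k^2+k^2\zeta^2}{k(1-\zeta^2)},\qquad\text{while}\qquad\frac{d\theta}{dv}=\frac{2\sqrt{n^2-k^2+k^2\zeta^2}}{k(1-\zeta^2)} .$$
So their sum is $\Psi(\theta)$. ∎

## 3. The concentration window

*Proof of Theorem 1.2.* Put $L_0=\sqrt{n^2-k^2}$. Subadditivity of the square root gives $\Psi(\theta)\le L_0\theta/2+k\log\cosh\frac\theta2$. By Lemma 2.4,
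$$e^{\mp(n-k)\theta/2}Q(e^{\pm\theta})\le e^{L_0\theta/2}.$$
This also holds for $k=n$, where $Q=1$. Applying Hoeffding's lemma to each factor of $P$, we obtain
$$\mathbb Ee^{\pm\theta(S-\mu)}\le\exp(L_0\theta/2+k\theta^2/8).$$
Markov's inequality with $\theta=4t/k$ gives the tail bound.

For optimality, let $m=\lfloor(n-k)/2\rfloor\to\infty$, $h=\lfloor\sqrt m\rfloor$, and
$$B=h^{-1/2}(K_{m-h+1}+\dots+K_m). \tag{6}$$
By Lemma 2.1, $r^B$ satisfies (1) with all $p_j=1/2$, so $\mu=n/2$. Expanding the product gives
$$\Big(\sum_i\varepsilon_i\Big)K_j=\sqrt{(j+1)(n-j)}\,K_{j+1}+\sqrt{j(n-j+1)}\,K_{j-1}.$$
Hence, for $S\sim r^B$,
$$\mathbb ES-\frac n2=\frac1h\sum_{j=m-h+1}^{m-1}\sqrt{(j+1)(n-j)}\ge(1-o(1))\frac{L_0}2 .$$
Let $Y=(S-\mu)/L_0-1/2$. We have shown that $\mathbb EY\ge-o(1)$. The tail bound gives $\mathbb EY_+\le C\sqrt k/L_0\to0$. Thus $\mathbb E|Y|\to0$. ∎

## 4. Projections onto $\mathcal R_{n,k}$

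From now on, including the appendices, $2\le k\le n$ and $n-k=2m$.

### 4.1. $\ell_2$ and forward $D_{\rm KL}$

Let $g_*(t)={}_2F_1(-m,m+k+1;\frac32;t^2)$. Then $tg_*(t)$ is a multiple of the Gegenbauer polynomial $C^{(k)}_{2m+1}(t)$ [Sze75, §4.7]. In particular, it is orthogonal to all polynomials of lower degree for
$$\langle f,g\rangle=\frac1\pi\int_{-1}^1f(t)g(t)(1-t^2)^{k-1/2}\,dt .$$
Lemma B.1 shows that there is a strictly positive law $r^*\in\Delta_n$ with
$$e^{-\mathrm in\omega/2}\,\widehat{r^*}(\omega)=\cos^k\tfrac\omega2\cdot g_*(\sin\tfrac\omega2). \tag{7}$$
This law is symmetric, and $(1+x)^k$ divides $G_{r^*}$.

**Theorem 4.1.** *The law $r^*$ is the unique minimizer of $\|r\|_2$ on $\mathcal R_{n,k}$, and $\|r^*\|_2^2=1/A$. Moreover, $A\ge L$.*

*Proof.* Given (1), the real part of $e^{-\mathrm im\omega}Q(e^{\mathrm i\omega})$ equals $g(\sin\frac\omega2)$ for an even polynomial $g$ of degree at most $2m$ with $g(0)=1$. Since $g-g_*$ is divisible by $t$, we have $\langle g-g_*,g_*\rangle=0$. Parseval's identity and (2) give
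$$\|r\|_2^2\ge\langle g,g\rangle\ge\langle g_*,g_*\rangle=\|r^*\|_2^2 .$$
Equality forces all $p_j=1/2$, a vanishing imaginary part, and $g=g_*$. Thus it forces $r=r^*$.

Taking $g=1$ shows that $\langle g_*,g_*\rangle=\langle 1,g_*\rangle$. Termwise integration and the Pfaff–Saalschütz formula [Bai35, §2.2] give
$$\langle1,g_*\rangle=\frac{(\frac12)_k}{k!}\,{}_3F_2\Big({-m,\ m+k+1,\ \frac12\atop\frac32,\ k+1};1\Big)=\frac{(\frac12)_k}{k!}\cdot\frac{(k+\frac12)_m\,m!}{(\frac32)_m\,(k+1)_m}=\frac1A .$$
Finally, the definition of $A$ can be rewritten as
$$A=N\prod_{\substack{2\le j\le k\\ j\equiv k\ (2)}}\frac{N^2-(j-1)^2}{N^2-(j-2)^2}. \tag{8}$$
By AM–GM, each numerator is at least $\sqrt{(N^2-j^2)(N^2-(j-2)^2)}$. The resulting product telescopes and gives $A\ge L$. ∎

As $\|r-u\|_2^2=\|r\|_2^2-1/N$, this proves Theorem 1.1(1). Jensen's inequality gives $e^{H(r^*)}\ge\|r^*\|_2^{-2}\ge L$. The two bounds involving $\sigma$ in Theorem 1.1(2) are Propositions A.1 and A.2. The first limit in Theorem 1.1(3) then follows from $D_{\rm KL}(r\|u)=\log N-H(r)$.

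**Corollary 4.2.** *As $n\to\infty$, with $k\ge2$ and $n-k$ even,*
$$\min_{r\in\mathcal R_{n,k}}D_{\rm KL}(r\|u)\sim\begin{cases}k(k-1)/(4n^2)&\text{if }k=o(\sqrt n),\\ k^2/(2n^2)&\text{if }k/\sqrt n\to\infty\text{ and }k=o(n).\end{cases}$$

*Proof.* In the second case the minimum is $\log(N/L)+O(\sigma/n)$. Here $\log(N/L)\sim k^2/(2n^2)\sim\sigma^3/(2n)$ and $\sigma\to\infty$, so the error is negligible.

In the first case, (8) gives $N\|r^*-u\|_2^2=N/A-1\sim k(k-1)/(2n^2)$. Write $ND_{\rm KL}(r\|u)=\sum_ih(Nr_i)$, where $h(t)=t\log t-t+1\le(t-1)^2$. This sum tends to zero for $r^*$, and hence for a minimizer of the divergence. For both laws, therefore, $\max_i|Nr_i-1|\to0$ and $D_{\rm KL}(r\|u)\sim\frac N2\|r-u\|_2^2$. The last expression is minimized by $r^*$. ∎

### 4.2. $\ell_1$ and line-metric $W_1$

Recall that $W_1^{\rm line}(r,u)$ is the supremum of $\sum_i f(i)(u_i-r_i)$ over $1$-Lipschitz functions $f$.

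*Proof of the last two limits in Theorem 1.1(3).* Apply Theorem 1.2 with $t=n^{2/3}$. Uniformly over $r\in\mathcal R_{n,k}$, an interval $I$ centered at $\mu$ and of length $(\lambda+o(1))n$ has $r(I)=1-o(1)$. Hence
$$\|r-u\|_1\ge2\big(r(I)-u(I)\big)\ge2(1-\lambda)-o(1).$$
The function $f=\operatorname{dist}(\cdot,I)$ has mean $o(n)$ under $r$. Under $u$ its mean is at least $(1-\lambda)^2n/4-o(n)$, the value for a central interval. This proves both lower bounds.

For $r^*$ the interval $I$ is central. Let $v$ be uniform on its $M$ integer points. Since $A\ge L\sim M$,
$$\|r^*-v\|_2^2=\frac1A-\frac{2r^*(I)}M+\frac1M=o(1/n).$$
By Cauchy–Schwarz, $\|r^*-v\|_1\to0$. So $\|r^*-u\|_1\to2(1-\lambda)$.

For $W_1^{\rm line}$, take $B$ from (6). Mix $r^*$, $r^B$ and the reversal of $r^B$ with weights $\lambda,\frac{1-\lambda}2,\frac{1-\lambda}2$. The mixture is a multiple of $(1+x)^k$, so it lies in $\mathcal R_{n,k}$. After scaling by $n$, it converges weakly to the law of a uniform variable on $[0,1]$ clipped to $[\frac{1-\lambda}2,\frac{1+\lambda}2]$. Clipping has mean displacement $(1-\lambda)^2/4$, which gives the upper bound. ∎

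## References

- [Bai35] W. N. Bailey, *Generalized Hypergeometric Series*, Cambridge University Press, 1935.
- [BEK99] P. Borwein, T. Erdélyi and G. Kós, Littlewood-type problems on $[0,1]$, *Proc. London Math. Soc.* 79 (1999).
- [Dal26] F. Daly, The binomial distribution maximises entropy among sums of negatively related indicators with fixed mean and support, arXiv:2610.26543.
- [HJ17] E. Hillion and O. Johnson, A proof of the Shepp–Olkin entropy concavity conjecture, *Bernoulli* 23 (2017).
- [Hoe63] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).
- [Kar68] S. Karlin, *Total Positivity*, Stanford University Press, 1968.
- [Kel50] J. B. Kelly, Elementary Problem E925, *Amer. Math. Monthly* 57 (1950), 416.
- [KS19] N. Kirshner and A. Samorodnitsky, A moment ratio bound for polynomials and some extremal properties of Krawchouk polynomials and Hamming spheres, arXiv:1909.11929.
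- [Kov26] M. Kovačević, Maximum entropy of sums of independent ternary random variables, arXiv:2605.11831.
- [Mat78] P. Mateev, On the entropy of the multinomial distribution, *Theory Probab. Appl.* 23 (1978).
- [MRRW77] R. McEliece, E. Rodemich, H. Rumsey and L. Welch, New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities, *IEEE Trans. Inform. Theory* 23 (1977).
- [MM26] N. Metya and S. Mukherjee, Approximate uniformity in finite convolution models, arXiv:2609.38243.
- [MS21] M. Michelen and J. Sahasrabudhe, Anti-concentration of random variables from zero-free regions, arXiv:2102.07699.
- [Pit97] J. Pitman, Probabilistic bounds on the coefficients of polynomials with only real zeros, *J. Combin. Theory Ser. A* 77 (1997).
- [ST97] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.
- [SO81] L. A. Shepp and I. Olkin, Entropy of the sum of independent Bernoulli random variables and of the multinomial distribution, in *Contributions to Probability*, Academic Press, 1981.
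- [Sze75] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
- [Wan26] H. Wang, The sharp Rényi and Tsallis threshold in the Shepp–Olkin concavity problem, arXiv:2609.27433.
- [Wei26] T. Weinberger, Subspace uncertainty and sharp sampling thresholds on the Boolean cube, arXiv:2610.12358.

## Appendix A. The second-order entropy bounds

### A.1. The upper bound

Using only $\Xi\le0$ in Lemma 2.4 would lose a logarithmic factor. A law of nearly maximal entropy is nearly flat on its window, so its Fourier transform is small. Through $\Xi$, this shortens the window.

**Proposition A.1.** *Every $r\in\mathcal R_{n,k}$ satisfies $e^{H(r)}\le L+C\sigma$.*

*Proof.* If $\sigma<1$, then $e^{H(r)}\le N\le L+k^2/(2L)\le L+\sigma$. So assume $\sigma\ge1$. We may also assume $H(r)\ge\log L$. Put $\eta=\sigma/L$, and note that $\eta\le1$ because $L^2\ge k$.

Regard $r$ as a member of $\mathcal R_{N,k}$, and apply Lemma 2.4 with $N$ in place of $n$ and $\theta=1/\sigma$. Then
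$$a=\frac Lk,\qquad\frac1{3\sigma}\le\zeta\le\frac1{2\sigma},\qquad2\Psi(\theta)\le L\theta+\frac{k^2\theta^3}{24L}\le\frac L\sigma+1 .$$
Let $Y$ be standard Cauchy, and let $\nu$ be the law of $\omega=2\arctan(\zeta Y)$. Its density on $(-\pi,\pi)$ is at most $1/(2\pi\zeta)\le3\sigma/(2\pi)$. Define the finite nonnegative number
$$\Lambda=\int\log(1+|\hat r|/\eta)\,d\nu .$$
We have $\mathbb P[\zeta|Y|>a]\le\zeta/a\le\sqrt\eta$ and $\log|\hat r|\le\log\eta+\log(1+|\hat r|/\eta)$. Therefore
$$\Xi(\theta)\le(1-\sqrt\eta)\log\eta+\Lambda\le\log\eta+1+\Lambda .$$
Also $P(e^\theta)P(e^{-\theta})=\prod_j\big(1+4p_j(1-p_j)\sinh^2\frac\theta2\big)\le\cosh^{2k}\frac\theta2$. Adding the two cases of Lemma 2.4 thus gives, for $S\sim r$,
$$\log\frac{\mathbb Ee^{S/\sigma}\;\mathbb Ee^{-S/\sigma}}{\eta^2}\le\frac L\sigma+2\Lambda+3 .$$
Hence there is an interval $I=[\alpha,\alpha']$ of length $L+(2\Lambda+3)\sigma$ with $\mathbb Ee^{(S-\alpha')/\sigma}\le\eta$ and $\mathbb Ee^{(\alpha-S)/\sigma}\le\eta$. In particular, $\mathbb E\operatorname{dist}(S,I)\le2\eta\sigma$.

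Define a law on $\mathbb Z$ by $v_i=Z^{-1}e^{-\operatorname{dist}(i,I)/\sigma}$. Comparison with an integral gives $L\le Z\le L+(2\Lambda+6)\sigma$. With $\epsilon=(2\Lambda+8)\eta$, we get
$$H(r)+D_{\rm KL}(r\|v)=\log Z+\frac{\mathbb E\operatorname{dist}(S,I)}\sigma\le\log L+\epsilon. \tag{9}$$

It remains to bound $\Lambda$. Put $g=\sqrt r-\sqrt v$ and $h=2g\sqrt v$, so that $r=v+h+g^2$. By (9), $\|g\|_2^2\le D_{\rm KL}(r\|v)\le\epsilon$. Thus $|\widehat{g^2}|\le\epsilon$, and Parseval's identity gives
$$\int|\hat h|^2\,d\nu\le3\sigma\|h\|_2^2\le12\eta\epsilon\le4\epsilon^2 .$$
Since $v$ is unimodal, summation by parts gives
$$|\hat v(\omega)|\le\frac1{L|\sin\frac\omega2|}\le\eta\Big(1+\frac3{|Y|}\Big).$$
Consequently $1+|\hat r|/\eta\le(2+3/|Y|)\big(1+(|\hat h|+\epsilon)/\eta\big)$. By Jensen's inequality,
$$\Lambda\le\mathbb E\log(2+3/|Y|)+\log(1+3\epsilon/\eta)\le C+\log(6\Lambda+25).$$
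So $\Lambda$ is bounded by an absolute constant. Since $\eta\le1$, (9) gives $e^{H(r)}\le Le^{\epsilon}\le L+C\sigma$. ∎

### A.2. The lower bound

The extra entropy comes from the edge of $r^*$. We show that on at least $c\sigma$ points there, $Ar^*_i$ stays away from both $0$ and $1$.

**Proposition A.2.** *If $k\ge C\sqrt n$, then $e^{H(r^*)}\ge L+c\sigma$.*

*Proof.* Taking $C$ large makes $\sigma$ as large as we need, and ensures $k(k-1)>n$. Put $y_i=Ar_i^*$ and $\psi(t)=t(t-1-\log t)\ge0$. Since $\sum_i y_i=\sum_i y_i^2=A$,
$$e^{H(r^*)}=A\exp\Big(\frac1A\sum_i\psi(y_i)\Big)\ge L+\sum_i\psi(y_i).$$
It suffices to find $c\sigma$ indices with $y_i\in[\frac14,\frac34]\cup[2,\infty)$.

**A recurrence.** For $0\le i\le N$, let $w_i=i(N-i)$ and $\delta_i=y_i-y_{i-1}$, where $y_{-1}=y_N=0$. By (7), $\sum_i\delta_ie^{\mathrm i(2i-N)t}$ is proportional to $\chi(t)=\cos^kt\cdot C^{(k)}_{2m+1}(\sin t)$. Gegenbauer's equation [Sze75, §4.7] reads
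$$\cos^2t\,(\chi''+N^2\chi)=k(k-1)\chi .$$
Comparing coefficients gives $n\delta_1=k(k-1)\delta_0$ and
$$w_{i-1}\delta_{i-1}+2w_i\delta_i+w_{i+1}\delta_{i+1}=k(k-1)\delta_i\qquad(1\le i\le n). \tag{10}$$
Put $J_i=w_iw_{i+1}(\delta_{i+1}-\delta_i)$. Then $J_0=0$, and (10) becomes
$$J_i-J_{i-1}=-w_iV_i\delta_i,\qquad V_i=4w_i-k(k-1)-2. \tag{11}$$
Here $V_i=L_1^2-(N-2i)^2$, where $L_1^2=L^2+k-2\in[L^2,2L^2]$. Let $i_0$ be the first index with $V_{i_0}\ge0$. Suppose $0\le t\le\sigma^3$ and $i_0+t\le N/2$. Then $V_{i_0+t}=4t'(L_1-t')$ for some $t'\in[t,t+1)$ with $t'\le L_1/2$. Using $k^2=\sigma^3L$, we obtain
$$2tL\le V_{i_0+t}\le6(t+1)L,\qquad k^2/8\le w_{i_0+t}\le4k^2. \tag{12}$$

**The first ascent reaches $1$.** Let $b$ be maximal with $\delta_0,\dots,\delta_b>0$. Then $b\ge1$, and $b<N/2$ by symmetry. By (10), the first nonzero $\delta_i$ after $\delta_b$ is negative.

The proof of Theorem 4.1 did not use $r\ge0$. So $r^*$ has least norm among all multiples of $(1+x)^k$ of degree at most $n$ with coefficient sum $1$. Hence the nonzero vector $(y_i-1)_{i=0}^n$ is orthogonal to every multiple of $(1+x)^k$ of degree at most $n$. By Lemma 2.2 it has at least $2m+1$ sign changes. If $y_b<1$, all of them occur after an ascent and a descent of $y$. Then $\delta$ has at least $2m+2$ sign changes, contrary to Lemma 2.2. Thus $y_b\ge1$.

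**The steepest step is near $i_0$.** We have $\delta_1>\delta_0$, and induction with (11) gives $J_i>0$ for $1\le i<i_0$. So $\delta$ increases on $[0,i_0]$, and $b\ge i_0$. On $[i_0,b]$ the sequence $J$ is nonincreasing, and $J_b<0$. Let $j\in[i_0,b]$ be the first index with $J_j<0$. Then $\delta$ is nondecreasing on $[0,j]$, and $\delta_j=\max_{i\le b}\delta_i$.

Let $\ell=\lceil4\sigma\rceil$, and suppose that $j\ge i_0+2\ell$. For $i_0\le i<i_0+\ell$, (11) and (12) give
$$J_i\ge\sum_{s=i_0+\ell}^{i_0+2\ell-1}w_sV_s\delta_s\ge\frac{\ell^2k^2L}4\,\delta_{i_0+\ell},\qquad\text{so}\qquad\delta_{i+1}-\delta_i\ge\frac{\ell^2}{64\sigma^3}\,\delta_{i_0+\ell}.$$
Summing over these $i$ gives $\delta_{i_0}\le0$, which is false. Hence $j\le i_0+9\sigma$.

**Conclusion.** For $j\le i\le\min(b,j+\sigma)$, we have $V_i\le66\sigma L$ and $w_{i+1}\ge w_i\ge k^2/8$. Since $J_{j-1}\ge0$, (11) gives
$$\delta_{i+1}-\delta_i\ge-528\,(i-j+1)\,\delta_j/\sigma^2 .$$
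By induction, $\delta_{j+t}\ge\delta_j/2$ and $j+t\le b$ for $0\le t\le\sigma/40$.

If $\delta_j\ge320/\sigma$, then $y_{j+t}\ge t\delta_j/2\ge2$ for $\sigma/80\le t\le\sigma/40$. Otherwise $y$ climbs from $0$ to $y_b\ge1$ in steps smaller than $320/\sigma$, so at least $\sigma/640-1$ of its values lie in $[\frac14,\frac34]$. Either case supplies the required indices. ∎

## Appendix B. Positivity of the Euclidean optimizer

We write $r^*$ as a mixture of the laws $r^{K_j}$. The underlying summation is a case of Dougall's ${}_5F_4$ formula [Bai35], which we verify by telescoping.

**Lemma B.1.** *Define positive numbers $\gamma_0,\dots,\gamma_m$ by $\gamma_0=1$ and*
$$\frac{\gamma_{j+1}}{\gamma_j}=\frac{(m-j)(n-m-j-\frac12)}{(m-j-\frac12)(n-m-j-1)}\qquad(0\le j<m).$$
*The mixture of $r^{K_0},\dots,r^{K_m}$ with weights proportional to $(n-2j)\gamma_j$ is strictly positive and satisfies (7).*

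*Proof.* The weights are positive and $r^{K_0}$ is the fair binomial law, so the mixture is strictly positive. Put
$$E_l(j)=\prod_{s=0}^{l-1}(j-s)(n-j-s)=l!^2\binom jl\binom{n-j}l,\qquad M_l=\sum_{j=0}^m(n-2j)\gamma_jE_l(j).$$
Fix $l\le m$, and let $\Pi(j)=(m-j)(n-m-j-\frac12)(j+1)(n-j-l)$. Then
$$\Pi(j)-\Pi(n-j)=(n-2j)\Big[(l+1)(m-l)(n-m-l-\tfrac12)-(l+\tfrac32)(j-l)(n-j-l)\Big].$$
Indeed, both sides are cubics in $j$ that are odd under $j\mapsto n-j$. They have the same leading coefficient and agree at $j=l\ne n/2$.

Set $T_j=\gamma_jE_l(j)\Pi(n-j)$ for $l\le j\le m$, and $T_{m+1}=0$. Then $T_l=0$, and the recursion for $\gamma$ gives $T_{j+1}=\gamma_jE_l(j)\Pi(j)$ for $l\le j\le m$. Summing $T_{j+1}-T_j$ yields
$$(l+\tfrac32)M_{l+1}=(l+1)(m-l)(n-m-l-\tfrac12)M_l .$$
By (3), a variable $S$ with the mixed law therefore satisfies
$$\mathbb Ee^{s(S-n/2)}=\cosh^n\tfrac s2\sum_l\frac{M_l}{M_0\,l!^2}\tanh^{2l}\tfrac s2=\cosh^n\tfrac s2\cdot{}_2F_1\big(-m,m-n+\tfrac12;\tfrac32;\tanh^2\tfrac s2\big).$$
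Pfaff's transformation, ${}_2F_1(a,b;c;z)=(1-z)^{-a}\,{}_2F_1(a,c-b;c;\frac z{z-1})$, turns this into
$$\cosh^k\tfrac s2\cdot{}_2F_1\big(-m,m+k+1;\tfrac32;-\sinh^2\tfrac s2\big).$$
Setting $s=\mathrm i\omega$ gives (7). ∎
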